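\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\title{\LARGE \bf Nine More Unobservable Directions in Least-Squares Visual-Inertial-Wheel Odometry for 4WIS4WID Mobile Robots, and Two Ways to Remove Them}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine which calibration parameters of a four-wheel independently steered and driven (4WIS4WID) robot are observable in visual-inertial-wheel odometry (VIWO), for slip-free motion and noise-free measurements. A recent analysis of VIWO based on the unweighted least-squares twist lists seven unobservable directions under general motion. We prove that nine more exist under every motion, so that none of the thirteen gauge-fixed wheel intrinsics is individually observable. We give the exact nullity for every continuously differentiable planar twist history, provided that camera frames are closely spaced and the visual-inertial data fix the camera poses up to similarity. No constant weighting of the longitudinal and lateral constraints recovers all steering offsets. Two modifications remove all nine directions. Speed-dependent weights keep the three-row update and reach full intrinsic rank with six generic twists, which is the minimum. Adding the five least-squares residuals gives full rank exactly when the motion has two distinct centers of rotation, at least one of them finite. This condition is also necessary and sufficient for global identifiability from the encoders and a known trajectory. The theorems are proved for any number $n\ge3$ of non-collinear wheels.
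\end{abstract}

\section{INTRODUCTION}

A 4WIS4WID robot can turn about any point of the ground plane, called its instantaneous center of rotation (ICR), or translate in any direction. Its odometry depends on sixteen intrinsics, since each wheel has a radius, a steering offset and two position coordinates. Its eight encoders overdetermine the three components of the body twist, and the usual practice is to combine them by a pseudo-inverse~\cite{Kelly,LeeLi}. We study how much calibration information survives this step.

Wheel odometry is often fused with a camera and an IMU. Visual-inertial systems have four unobservable directions, namely global position and yaw~\cite{Hesch}, and Wu et al.~\cite{Wu} described further ones caused by the restricted motion of ground vehicles. Lee et al.~\cite{Lee} added online calibration of a differential drive to the MSCKF~\cite{Mourikis} and listed degenerate motions. Zuo et al.~\cite{Zuo} treated skid steering.

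For platforms with few parameters, calibration is well understood. Censi et al.~\cite{Censi} gave observability conditions and a closed-form solution for differential drives. Kallasi et al.~\cite{Kallasi} calibrated the steering offset, driving scale and sensor pose of a tricycle, and Mishra~\cite{Mishra} studied the joint observability of a steering bias and sensor extrinsics. Zu\~niga-No\"el et al.~\cite{Zuniga} recovered a planar similarity between two sensors in closed form from incremental motions.

For 4WIS4WID robots, offline calibration was studied in~\cite{Caran25}. The closest work, and the only observability analysis for this platform that we know, is that of \'Caran, Mili\'c, \v{S}ekoranja and Jerbi\'c~\cite{Caran}. They exhibit the four inertial directions, three gauge directions due to the placement of the odometry frame, and several degenerate motions. They also prove that a drive-only model loses all steering offsets. These results are lower bounds on the nullity. From a wheel-by-wheel rank argument they further conclude that the lateral constraints restore the offsets, and that only the seven directions remain under general motion.

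This further conclusion does not hold for their measurement model, because errors of different wheels can cancel in the least-squares twist. We replace the lower bounds by exact results. For slip-free, noise-free motion of $n\ge3$ non-collinear wheels, our contributions are the following.

\begin{itemize}
\item The unweighted twist has $4n-7$ additional unobservable directions under every motion. We compute the nullity of the whole VIWO system for planar motion, under assumptions (A1) and (A2) below and with closely spaced frames (Theorem~\ref{thm:main}). We also find all calibrations that give exactly the same odometry for every twist (Theorem~\ref{thm:fibre}).

\item For sufficiently rich motion, we find the intrinsic null space for a family of weighted twists that includes the drive-only model (Theorem~\ref{thm:weights}). With four wheels the drive-only model, where it is defined, loses four or five directions, against nine for the model of~\cite{Caran}.

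\item We give two remedies with sharp excitation conditions. Speed-dependent weights need exactly $\lceil 4n/3\rceil$ generic twists (Theorem~\ref{thm:six}). The full residual needs exactly two distinct ICRs, at least one of them finite (Theorem~\ref{thm:residual}).
\end{itemize}

\section{4WIS4WID VISUAL-INERTIAL-WHEEL ODOMETRY}
\label{sec:model}

We use the filter state of~\cite{Caran}. Its visual-inertial part contains the IMU state, cloned poses and features. Its calibration part contains six odometry-IMU extrinsics, the odometry-IMU time offset and $4n$ wheel intrinsics. The camera-IMU calibration is known.

\subsection{Kinematic Model}

Identify the ground plane of the odometry frame $\{O\}$ with $\C$; a bar denotes conjugation. The wheel positions $p_j=x_{w_j}+iy_{w_j}$, $j=1,\dots,n$, are distinct and not all on one line. Wheel $j$ has radius $r_j>0$ and steering offset $\delta_{o_j}$. It reports a drive rate $\omega_{md_j}$ and a steering angle $\delta_{m_j}$, and rolls in the direction $d_j=e^{i(\delta_{m_j}-\delta_{o_j})}$. Define its reading and gain by
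\[
 m_j=\omega_{md_j}e^{i\delta_{m_j}},\qquad g_j=r_je^{-i\delta_{o_j}} .
\]
For the body twist $\xi=(v,\omega)\in\C\times\R$, rolling without slip means
\begin{equation}
 g_jm_j=u_j:=v+i\omega p_j .
 \label{eq:roll}
\end{equation}
If $\omega\ne0$, the ICR is $c=iv/\omega$ and $u_j=i\omega(p_j-c)$. A translation has its ICR at infinity.

We give $\C^n$ the real inner product $\langle a,b\rangle=\re\sum_j\bar a_jb_j$, and all dimensions are real. The map $G\xi=v\one+i\omega p$ has transpose
\begin{equation}
 G^\top f=\Big(\sum_jf_j,\ \im\sum_j\bar p_jf_j\Big).
 \label{eq:GT}
\end{equation}

\subsection{Twist Recovery}

Let primes denote a candidate calibration, and put
\[
 e^\perp_j=g_j'm_j-\hat v-i\hat\omega p_j',\qquad s_j=|g_j'm_j|^2 .
\]
The recovered twist $\hat\xi=(\hat v,\hat\omega)$ minimizes
\begin{equation}
 \sum_j \ell(s_j)\big(\re\,\overline{d_j'}e^\perp_j\big)^2
       +\lambda(s_j)\big(\im\,\overline{d_j'}e^\perp_j\big)^2 .
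 \label{eq:cost}
\end{equation}
The two squares are the violations of the longitudinal and lateral constraints. Each weight has the form
\begin{equation}
 s\mapsto 1/(\alpha+\beta s),\qquad \alpha>0,\quad \beta\ge0,
 \label{eq:weight}
\end{equation}
with its own $\alpha,\beta$. We also allow $\lambda\equiv0$. We name the following models.

\begin{itemize}
\item The \emph{unweighted model} has $\ell=\lambda=1$. This is the pseudo-inverse of~\cite[Eq.~(10)]{Caran}. Its cost is $\sum_j|e_j^\perp|^2$.
\item The \emph{drive-only model} has $\ell=1$ and $\lambda=0$.
\item The \emph{speed-weighted model} has $\ell=\lambda$ and $\beta>0$.
\item A \emph{fixed-row model} is the unweighted model together with additional measurements $\langle w,e^\perp\rangle=0$, for fixed vectors $w\in\C^n$. The \emph{full-residual model} uses all of $e^\perp$, which has $2n-3$ independent components.
\end{itemize}

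In~\cite{Caran} the residual is suggested for rejecting slip, but it is not a measurement of the filter.

\subsection{Odometry Measurement Update}

Let $0=t_0<t_1<\dots<t_F=T$ be the camera times. Over each camera interval, $\hat\xi$ is integrated to a planar relative pose. As in~\cite{Lee,Caran}, the result is compared with $\mathbf h(Y)$. Here $Y\in SE(3)$ is the relative pose of $\{O\}$ predicted from the state, and $\mathbf h$ extracts the $x$ and $y$ translation and the $z$ component of the rotation vector. Any additional rows are integrated over the same intervals.

\section{OBSERVABILITY ANALYSIS}

Let $\mathbf M$ be the observability matrix at the true state, that is, the derivative of all measurement residuals with respect to the initial state. The initial clone is tied to the initial IMU pose. Let $d_{VI}$ be the nullity of the corresponding matrix for the visual-inertial system alone. We use two assumptions.

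\begin{itemize}
\item[(A1)] The pose $X(t)$ of $\{O\}$ lies in $SE(2)$, the twist is $C^1$, and the steering angles are continuous. Equation~\eqref{eq:roll} holds and integration is exact. If $\lambda\equiv0$, the minimizer of~\eqref{eq:cost} is unique at all times at the true calibration.
\item[(A2)] Every null vector of the visual-inertial system moves the camera poses by a common infinitesimal similarity of space.
\end{itemize}

Assumption (A1) is in force throughout. Assumption (A2) is used only to compute $\dim\ker\mathbf M$. It holds when the visual-inertial system has only its four standard null directions, and it also permits an unobservable scale.

\subsection{Structure of the Wheel Measurement Jacobian}

We describe an intrinsic error by $x=(\kappa,\sigma)\in\C^n\times\C^n$, where
\begin{equation}
 \kappa_j=\frac{\tilde g_j}{g_j}=\frac{\tilde r_j}{r_j}-i\tilde\delta_{o_j},
 \qquad \sigma_j=\kappa_jp_j-\tilde p_j .
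 \label{eq:coords}
\end{equation}
This is an invertible linear change of the $4n$ error coordinates. Let $W$ act on the $j$th entry of $\C^n$ by
\[
 W_jz=d_j\big(\ell(s_j)\re\bar d_jz+i\lambda(s_j)\im\bar d_jz\big),
\]
where now $s_j=|u_j|^2$.

\begin{proposition}
\label{prop:jac}
At the true calibration, the variation of the recovered twist is
\begin{equation}
 \delta\hat\xi=(G^\top WG)^{-1}G^\top We,\qquad e=v\kappa+i\omega\sigma .
 \label{eq:jac}
\end{equation}
For the unweighted model $W=I$, and the variation of $e^\perp$ is the orthogonal projection of $e$ onto $(\operatorname{range}G)^\perp$.
\end{proposition}

\begin{proof}
With the twist held fixed, $e_j^\perp$ varies by $\kappa_ju_j-i\omega\tilde p_j=e_j$. Its total variation is therefore $e-G\,\delta\hat\xi$. Differentiate the normal equation $G^\top We^\perp=0$. The derivatives of $G$ and $W$ drop out because $e^\perp=0$ at the true calibration. This leaves $G^\top W(e-G\,\delta\hat\xi)=0$.
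\end{proof}

For the unweighted model, \eqref{eq:jac} is linear in the true twist, although the steering angles are not. This is the cause of the rank loss.

Let $L_tx$ be $\delta\hat\xi$ at time $t$, followed by the variations of any additional rows. The \emph{intrinsic null space} is
\[
 \K=\{x: L_tx=0\text{ for all }t\in[0,T]\}.
\]
The extrinsics are held fixed in this definition, so $\K$ does not count the gauge freedom. Every $x\in\K$, extended by zeros, lies in $\ker\mathbf M$.

\begin{lemma}
\label{lem:reduce}
For each motion and each model of Section~\ref{sec:model} there is $h_0>0$ with the following property. If the camera intervals are shorter than $h_0$ and (A2) holds, then
\begin{equation}
 \dim\ker\mathbf M=d_{VI}+6+\dim\K+\varepsilon .
 \label{eq:reduce}
\end{equation}
Here $\varepsilon=1$ if some $x$ satisfies $L_tx=\dot\xi(t)$ for all $t$, with $\dot\xi$ padded by zeros in the additional rows, and $\varepsilon=0$ otherwise. If the robot rests at one instant and moves at another, then $\varepsilon=0$.
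\end{lemma}

\begin{proof}
\emph{Visual-inertial block.} The visual-inertial part of a vector in $\ker\mathbf M$ is a visual-inertial null vector. We show that every such null vector occurs. A rigid motion of space changes no relative pose. A dilation of the camera trajectory by a factor $a$ is matched by multiplying the camera-odometry lever arm, the radii and the wheel positions by $a$. Indeed, the predicted twist becomes $(av,\omega)$, and $ag_jm_j=av+i\omega ap_j$ is an exact fit. By (A2) there are no other cases. Hence $\dim\ker\mathbf M$ is $d_{VI}$ plus the nullity of the calibration columns.

\emph{Extrinsics.} An extrinsic error $\eta\in\mathfrak{se}(3)$ replaces $Y$ by $e^{-\eta}Ye^{\eta}$. Suppose that $\eta$ consists of height, roll and pitch. Conjugation by the reflection in the ground plane fixes $Y$, preserves $\mathbf h$ and sends $\eta$ to $-\eta$. So the prediction is even in $\eta$, and these three columns vanish. If $\eta\in\mathfrak{se}(2)$, express the intrinsics in the displaced frame. Then~\eqref{eq:roll} remains an exact fit, so every such $\eta$ extends to a null vector. This is the gauge of~\cite[Lemma~3]{Caran}. The extrinsics thus contribute six dimensions, and it remains to treat $\eta=0$.

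\emph{Intrinsics and time offset.} A time offset error $\tau$ changes the predicted twist by $\tau\dot\xi$. A twist variation $\delta\xi$ changes $Y=X(a)^{-1}X(b)$ according to
\[
 \delta Y\,Y^{-1}=\operatorname{Ad}_{X(a)}^{-1}\int_a^b\operatorname{Ad}_{X(t)}\delta\xi(t)\,dt .
\]
So $(x,\tau)$ is a null vector exactly when
\[
 f_{x,\tau}(t)=\operatorname{Ad}_{X(t)}\big(L_tx-\tau\dot\xi(t)\big)
\]
has zero integral over each camera interval. Here $\operatorname{Ad}$ acts as the identity on additional rows.

The space $Z=\{(x,\tau):f_{x,\tau}\equiv0\}$ has dimension $\dim\K+\varepsilon$. On the unit sphere of $Z^\perp$, the functions $f_{x,\tau}$ are equicontinuous, and by compactness $\max_t|f_{x,\tau}(t)|\ge b_0$ for some $b_0>0$. Choose $h_0$ so that each of them varies by at most $b_0/2$ on intervals of length $h_0$, and so that the robot turns by less than $\pi$ on such intervals. The integral over a camera interval containing the maximum is then nonzero. Hence the null vectors are exactly $Z$, which proves~\eqref{eq:reduce}.

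Finally, Proposition~\ref{prop:jac} gives $|L_tx|\le C_x|\xi(t)|$. If $\varepsilon=1$, then $|\dot\xi|\le C_x|\xi|$. By Gr\"onwall's inequality, $\xi$ vanishes either everywhere or nowhere.
\end{proof}

\subsection{Unobservable Directions and Degenerate Motions}

Let $V\subseteq\C\times\R$ be the real span of the twists $\xi(t)$. Every motion has one of five types:
\begin{itemize}
\item[(a)] $V=0$: no motion;
\item[(b)] $\dim V=1$: a single ICR, finite or infinite;
\item[(c)] $V=\{\omega=0\}$: translations in several directions;
\item[(d)] $V$ is any other plane: several ICRs on one line;
\item[(e)] $\dim V=3$: general motion.
\end{itemize}

\begin{lemma}
\label{lem:rank}
Let $U\subseteq\C^n$ be a real subspace, with $\mu=\dim U$ and $\nu=\dim(U+iU)$. The space of $(\kappa,\sigma)$ such that $v\kappa+i\omega\sigma\perp U$ for all $(v,\omega)\in V$ has codimension
\[
 0,\qquad \mu,\qquad \nu,\qquad 2\mu,\qquad \mu+\nu
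\]
for types (a) to (e), respectively.
\end{lemma}

\begin{proof}
Type (a) imposes no condition. For (b), the map $(\kappa,\sigma)\mapsto v\kappa+i\omega\sigma$ is onto $\C^n$. For (c), the conditions $\kappa\perp U$ and $i\kappa\perp U$ say that $\kappa\perp U+iU$. For (d), $V$ has a basis $(v_1,0)$, $(v_2,1)$ with $v_1\ne0$, and $(\kappa,\sigma)\mapsto(v_1\kappa,\ v_2\kappa+i\sigma)$ is a bijection. For (e), the conditions are $\kappa\perp U+iU$ and $i\sigma\perp U$.
\end{proof}

\begin{theorem}[Exact null space]
\label{thm:main}
Consider the unweighted model.
\begin{enumerate}
\item For every motion and every choice of camera times, $\ker\mathbf M$ contains the $(4n-7)$-dimensional space $\K_0$ of intrinsic errors defined by
\begin{equation}
\begin{aligned}
 \textstyle\sum_j\kappa_j&=0, & \textstyle\sum_j\bar p_j\kappa_j&=0,\\
 \textstyle\sum_j\sigma_j&=0, & \textstyle\re\sum_j\bar p_j\sigma_j&=0 .
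\end{aligned}
\label{eq:K0}
\end{equation}
It is linearly independent of the four inertial and three gauge directions.
\item We have $\dim\K=4n-\rho$, where $\rho=0,3,4,6,7$ for types (a) to (e). For type (e), $\K=\K_0$.
\item Under (A2) and with sufficiently short camera intervals,
\[
 \dim\ker\mathbf M=d_{VI}+6+4n-\rho+\varepsilon .
\]
With the origin of $\{O\}$ at the centroid of the wheels, $\varepsilon=1$ if and only if
\begin{equation}
 \dot\xi\equiv\big(A_1v+A_2\omega,\ \im(A_3v)+A_4\omega\big)
 \label{eq:ode}
\end{equation}
for some constants $A_1,A_2,A_3\in\C$ and $A_4\in\R$. Otherwise $\varepsilon=0$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:jac}, $L_tx=0$ exactly when $e$ is orthogonal to $U=\operatorname{range}G=\C\one+\R\,ip$. Here $\mu=3$. Also $U+iU=\C\one+\C p$, so $\nu=4$. Lemma~\ref{lem:rank} gives the values of $\rho$. For type (e) the conditions are~\eqref{eq:K0}, and they imply the conditions for every smaller $V$. A nonzero combination of inertial and gauge directions has a nonzero visual-inertial or extrinsic component, whereas vectors of $\K_0$ have neither. This proves 1) and 2).

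The formula in 3) follows from Lemma~\ref{lem:reduce}. If $\sum_jp_j=0$, then~\eqref{eq:jac} reads
\[
 \delta\hat\xi=\Big(\frac1n\sum_je_j,\ \frac{\im\sum_j\bar p_je_j}{\sum_j|p_j|^2}\Big).
\]
As a function of $\xi$, this has the form of the right side of~\eqref{eq:ode}. Such functions form a space of dimension seven. Since $\K_0$ has codimension seven, each of them comes from some $x$. This gives the criterion for $\varepsilon$.
\end{proof}

For four wheels the nullity is therefore at least $19$ under planar motion. Seven directions are those of~\cite{Caran}. Three are out-of-plane extrinsics, of which the height is a known degeneracy~\cite{Lee,Caran}. The other nine form $\K_0$. The proof that $\K_0$ is unobservable uses only~\eqref{eq:roll}, so it also covers sampled encoders and non-planar trajectories whose readings satisfy that equation. Table~\ref{tab:motions} lists the counts for all motions.

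\begin{table}[t]
\centering
\caption{Dimension of the intrinsic null space for four wheels.}
\label{tab:motions}
\begin{tabular}{lccc}
\toprule
Motion & Listed in~\cite{Caran} & Unweighted & Full residual\\
\midrule
(a) None & 16 & 16 & 16\\
(b) Single ICR & 8 & 13 & 8\\
(c) Translations & 8 & 12 & 8\\
(d) ICRs on a line & -- & 10 & 0\\
(e) General & 0 & 9 & 0\\
\bottomrule
\end{tabular}
\end{table}

\begin{corollary}
\label{cor:none}
Fix the gauge by holding $p_1$ and $\delta_{o_1}$ constant, as in~\cite{Caran}. In the unweighted model, under any motion, at most four independent combinations of the remaining $4n-3$ intrinsics are observable. If $n\ge4$, none of these intrinsics is individually observable.
\end{corollary}

\begin{proof}
Up to constant shifts and a constant rotation, the gauge-fixed parameters are the gauge invariants $r_j$, $\delta_{o_j}-\delta_{o_1}$ and $(p_j-p_1)e^{i\delta_{o_1}}$. Their variations all vanish exactly on the intrinsic parts of the gauge directions, which are $\kappa\in i\R\one$, $\sigma\in\C\one$. By~\eqref{eq:K0} this space meets $\K_0$ only in zero. So $\K_0$ gives $4n-7$ independent unobservable variations of the $4n-3$ parameters.

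Let $S=\C\one+\C p$, and let $\mathbf e_j$ be the coordinate vectors. On $\K_0$, $\kappa$ ranges over the complex subspace $S^\perp$. If the variation of $r_j$ or of $\delta_{o_j}-\delta_{o_1}$ vanished on $\K_0$, then $\mathbf e_j$ or $\mathbf e_j-\mathbf e_1$ would lie in $S$. The space $\K_0$ also contains all errors with $\kappa=0$ and $\tilde p\in S^\perp$. So an observable position coordinate of wheel $j\neq1$ would likewise give $\mathbf e_j-\mathbf e_1\in S$. For $n\ge4$ these vectors have at least two zero entries. A nonzero vector of $S$ has at most one, because the $p_j$ are distinct.
\end{proof}

The ambiguity persists in the nonlinear model.

\begin{theorem}[Equivalent calibrations]
\label{thm:fibre}
Write a candidate calibration as $g_j'=k_jg_j$ and $p_j'=b+q_j$, with $k_j\ne0$, $\sum_jq_j=0$ and $q\ne0$. The unweighted model returns the true twist for all readings satisfying~\eqref{eq:roll} if and only if
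\begin{equation}
\begin{aligned}
 \textstyle\sum_jk_j&=n, & \textstyle\sum_j\bar q_jk_j&=0,\\
 \textstyle\sum_jk_jp_j&=nb, & \textstyle\re\sum_j\bar q_jk_jp_j&=\|q\|^2 .
\end{aligned}
\label{eq:fibre}
\end{equation}
Near the true calibration, the solutions form a manifold with tangent space $\K_0$. Almost every $k$ with $\sum_jk_j=n$ belongs to some solution.
\end{theorem}

\begin{proof}
Since $g_j'm_j=k_ju_j$, the normal equations give
\[
 \hat v+i\hat\omega b=\frac1n\sum_jk_ju_j,\qquad
 \hat\omega=\frac{\im\sum_j\bar q_jk_ju_j}{\|q\|^2}.
\]
Substitute $u_j=v+i\omega p_j$ and compare the coefficients of $v$ and $\omega$. This gives~\eqref{eq:fibre}. Take the origin at the true centroid. The linearization of~\eqref{eq:fibre} at $k=\one$, $q=p$, $b=0$ is then~\eqref{eq:K0}, which has rank seven, so the implicit function theorem applies.

Given $k$ with $\sum_jk_j=n$, put $b=\frac1n\sum_jk_jp_j$. Let $q$ be the orthogonal projection of $(k_jp_j)_j$ onto $(\C\one+\C k)^\perp$. Then~\eqref{eq:fibre} holds, and we need only $q\ne0$. If $q=0$, the determinant with rows $(1,k_j,k_jp_j)$, $j=1,2,3$, vanishes. This determinant is a homogeneous polynomial in $k$ in which $k_1k_2$ has coefficient $p_2-p_1\ne0$. It is therefore nonzero almost everywhere on the hyperplane $\sum_jk_j=n$.
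\end{proof}

\begin{remark}
The improved pose accuracy reported in~\cite{Caran} is compatible with these results, since all solutions of~\eqref{eq:fibre} give the same odometry. That paper also reports convergence of the individual parameters in simulation. Noise-free measurements linearized at the true state cannot account for this along $\K_0$. Its filter uses a prior and evaluates Jacobians at noisy readings and changing estimates, and changing linearization points are known to add spurious information~\cite{Hesch}. We have not rerun those simulations.
\end{remark}

\subsection{Insufficiency of the Lateral Constraints}

We next vary the weights. Call a motion \emph{rich} if no nonzero real polynomial on $\C\times\R=\R^3$ vanishes at all of its twists. An example that starts from rest is $\xi(t)=t\,(1,e^t,e^{\sqrt2t})$. Define
\begin{align*}
 \mathcal A&=\{a\in\R^n:\textstyle\sum_ja_j=0,\ \sum_ja_jp_j=0\},\\
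 \mathcal C&=\{a\in\mathcal A:\textstyle\sum_ja_j|p_j|^2=0\}.
\end{align*}
Then $\dim\mathcal A=n-3$. We have $\mathcal C=\mathcal A$ exactly when $|p_j|^2$ is a real affine function of $p_j$, that is, when the wheels lie on a circle. Otherwise $\dim\mathcal C=n-4$.

\begin{theorem}[Weighted twists]
\label{thm:weights}
Let the weights be as in~\eqref{eq:weight}, with $\lambda\equiv0$ allowed, and suppose they are not the same constant. For a rich motion,
\begin{equation}
 \K=\big\{\tilde p=0,\ \ (\tilde r_j/r_j)_j\in\mathcal R,\ \ \tilde\delta_o\in\mathcal D\big\},
 \label{eq:Kw}
\end{equation}
where $\mathcal R=\mathcal C$ if $\ell$ is constant, $\mathcal R=0$ otherwise, and
\[
 \mathcal D=\begin{cases}
 \R^n&\text{if }\lambda\equiv0,\\
 \mathcal A&\text{if $\lambda$ is a positive constant},\\
 0&\text{if $\lambda$ is not constant}.
 \end{cases}
\]
For every other motion, $\K$ contains the right side of~\eqref{eq:Kw}.
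\end{theorem}

\begin{proof}
By Proposition~\ref{prop:jac}, $x\in\K$ means that $G^\top We=0$ along the motion. Where $u_j\ne0$, it is a real multiple of $d_j$. With $\zeta_j=e_j/u_j$ we thus have
\begin{equation}
 W_je_j=u_j\big(\ell(s_j)\re\zeta_j+i\lambda(s_j)\im\zeta_j\big).
 \label{eq:We}
\end{equation}
So $G^\top We$ is a rational function of the twist. Let the motion be rich and let $x\in\K$. The numerators of this function, multiplied by $\prod_j|u_j|^2$, vanish along the motion. Hence the function vanishes identically.

Put $\omega=1$ and $z_j=p_j-c$. Then $u_j=iz_j$, $s_j=|z_j|^2$ and $\zeta_j=\kappa_j-\tilde p_j/z_j$. Define real polynomials $N_j,N_j'$ of degree at most two by
\[
 N_j+iN_j'=|z_j|^2\zeta_j=\kappa_j|z_j|^2-\tilde p_j\bar z_j .
\]
By~\eqref{eq:GT}, $G^\top We=0$ is equivalent to $\langle u,We\rangle=0$ together with $\sum_jW_je_j=0$. These equations read
\begin{gather}
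 \sum_j\ell(s_j)N_j=0,\label{eq:moment}\\
 \sum_j\frac{\ell(s_j)N_j+i\lambda(s_j)N_j'}{\bar z_j}=0 .\label{eq:force}
\end{gather}
We regard them as identities between rational functions of the independent variables $c$ and $\bar c$.

Suppose that $\ell$ is not constant. Its denominators $\alpha+\beta z_j\bar z_j$ are irreducible and pairwise non-proportional. By~\eqref{eq:moment} the $j$th one divides $N_j$, and the quotient is a constant. Evaluating at $c=p_j$ shows that the constant is zero. Thus $N_j\equiv0$, which means $\re\kappa_j=0$ and $\tilde p_j=0$.

Suppose that $\lambda$ is not constant. The terms of~\eqref{eq:force} that contain $\ell$ either vanish, by the previous paragraph, or have only the denominators $\bar z_j$. The same divisibility argument gives $N_j'\equiv0$. So $\im\kappa_j=0$ and $\tilde p_j=0$.

Suppose that both weights are constant. The $j$th term of~\eqref{eq:force} is then a polynomial plus
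\[
 -\tfrac12(\ell-\lambda)\,\overline{\tilde p_j}\;z_j/\bar z_j .
\]
These poles are distinct and $\ell\ne\lambda$, so again $\tilde p_j=0$.

In all cases $\zeta_j=\kappa_j$, and both $a_j=\ell(s_j)\re\kappa_j$ and $b_j=\lambda(s_j)\im\kappa_j$ are independent of the twist. Equation~\eqref{eq:moment} becomes $\sum_ja_j|p_j-c|^2\equiv0$, which is $a\in\mathcal C$. Given this, \eqref{eq:force} becomes $\sum_jb_j(p_j-c)\equiv0$, which is $b\in\mathcal A$. Hence $x$ lies in the right side of~\eqref{eq:Kw}.

Conversely, for such an $x$ we have $W_je_j=(a_j+ib_j)u_j$ at every twist, with constant $a\in\mathcal C$ and $b\in\mathcal A$. Then $G^\top We$ is linear in the twist and vanishes for $\omega=1$. It therefore vanishes for all twists.
\end{proof}

\begin{table}[t]
\centering
\caption{Dimension of the intrinsic null space for four wheels under rich motion.}
\label{tab:weights}
\begin{tabular}{llcc}
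\toprule
$\ell$ & $\lambda$ & On a circle & Otherwise\\
\midrule
constant & same constant & 9 & 9\\
constant & zero & 5 & 4\\
constant & other constant $>0$ & 2 & 1\\
constant & not constant & 1 & 0\\
not constant & zero & 4 & 4\\
not constant & constant $>0$ & 1 & 1\\
not constant & not constant & 0 & 0\\
\bottomrule
\end{tabular}
\end{table}

Table~\ref{tab:weights} gives the counts for four wheels. The converse part of the proof also applies to equal constants. So for $n\ge4$, the offset patterns in $\mathcal A$ are unobservable for \emph{every} constant weighting.

\begin{remark}
The drive-only case is not vacuous. If a nonzero twist has zero longitudinal component at every wheel, then the wheels and the current ICR $c$ lie on one circle or line. The drive-only twist is thus unique whenever $c$ avoids the circle through three non-collinear wheels, and rich motions with this property exist.
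\end{remark}

\subsection{Excitation Conditions}

The speed-weighted model changes neither the state nor the size of the update. Its Jacobian~\eqref{eq:jac} is a $3\times4n$ matrix that depends on the motion only through the current twist. We find the number of twists it needs by specializing them to degenerate positions, a standard device in interpolation problems (see~\cite{BO}).

\begin{theorem}[Speed-dependent weights]
\label{thm:six}
Consider the speed-weighted model.
\begin{enumerate}
\item If $N\ge\lceil4n/3\rceil$, the stacked Jacobians at $N$ twists have rank $4n$ for almost every choice of the twists. Any motion through such twists has $\K=0$. For smaller $N$ the rank is always below $4n$.
\item Along a rich motion, the true intrinsics are the only ones for which $\hat\xi\equiv\xi$.
\end{enumerate}
\end{theorem}

\begin{proof}
1) Each twist gives three rows, so $3N\ge4n$ is necessary. For a twist with $\omega\ne0$ and ICR $c$, put
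\[
 \gamma=\frac{\alpha}{\beta\omega^2},\quad Q_j=\gamma+|p_j-c|^2,\quad E_j(c)=\sigma_j-\kappa_jc .
\]
Then $e_j=i\omega E_j(c)$, and the three rows are equivalent to
\begin{equation}
 \sum_j\frac{E_j(c)}{Q_j}=0,\qquad \re\sum_j\frac{\bar p_jE_j(c)}{Q_j}=0 .
 \label{eq:rows}
\end{equation}
The minors of the stacked system are rational functions of the $N$ pairs $(c,\gamma)$. It suffices to show that some minor of order $4n$ is not identically zero, and for this we may allow negative $\gamma$. Rank-deficient matrices form a closed set. So it suffices to obtain rank $4n$ after row operations and limits.

\emph{Limit rows.} For wheels $a\ne b$, let $B_{ab}$ be the perpendicular bisector of $p_a$ and $p_b$. Call $c\in B_{ab}$ admissible if no third wheel is at distance $|p_a-c|$ from $c$. The lines $B_{aj}$, $j\ne a$, are distinct, so only finitely many points are excluded. Replace the left sides of~\eqref{eq:rows} by the equivalent rows
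\[
 \sum_j\frac{Q_a}{Q_j}E_j(c),\qquad
 \sum_{j\ne a}\frac{Q_b}{Q_j}\re\big(\overline{(p_j-p_a)}\,E_j(c)\big).
\]
First let $\gamma\to-|p_a-c|^2$, with $c$ on none of the bisectors. Then let $c$ tend to an admissible point $c_{ab}\in B_{ab}$. The first limit sends only $Q_a$ to zero, and the second sends only $Q_b$ to zero. We obtain the block
\begin{equation}
 E_a(c_{ab})=0,\qquad \re\big(\overline{(p_b-p_a)}\,E_b(c_{ab})\big)=0,
 \label{eq:block}
\end{equation}
which we denote by $[a,b]$. It uses one twist.

\emph{Two wheels.} Use $[a,b]$ and $[b,a]$ with $c_{ab}\ne c_{ba}$. The complex rows give
\begin{equation}
 E_a(c)=\kappa_a(c_{ab}-c),\qquad E_b(c)=\kappa_b(c_{ba}-c).
 \label{eq:pair}
\end{equation}
The number $\overline{(p_b-p_a)}(c_{ab}-c_{ba})$ is nonzero and purely imaginary. The real rows therefore force $\kappa_a$ and $\kappa_b$ to be real.

\emph{Three wheels from four twists.} Use $[2,3]$ and $[3,2]$ as above, together with $[1,2]$ and $[1,3]$. Admissibility gives $c_{12}\ne c_{13}$. So the complex affine function $E_1$ has two zeros and vanishes. The real row of $[1,2]$ is
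\[
 \kappa_2\re\big(\overline{(p_2-p_1)}\,(c_{23}-c_{12})\big)=0 .
\]
Since $c_{12}\in B_{12}$ and $c_{23}\notin B_{12}$, the second factor is nonzero. Hence $E_2=0$. In the same way $[1,3]$ gives $E_3=0$.

\emph{All wheels.} Split the wheels into $\lfloor n/3\rfloor$ triples and at most two remaining wheels. Treat each triple as above. If one wheel $a$ remains, use~\eqref{eq:rows} at two different ICRs with $\gamma>0$. This gives two zeros of $E_a$. If two wheels $a,b$ remain, use $[a,b]$, $[b,a]$, and~\eqref{eq:rows} at some $c\notin B_{ab}$ with $\gamma>0$. By~\eqref{eq:pair},
\[
 \kappa_a(c_{ab}-c)/Q_a+\kappa_b(c_{ba}-c)/Q_b=0 .
\]
The coefficients are real and the two differences are independent over $\R$, so $\kappa_a=\kappa_b=0$. In every case $x=0$. The number of twists used is $4\lfloor n/3\rfloor$ plus $0$, $2$ or $3$, which equals $\lceil4n/3\rceil$.

2) Let $g_j'=k_jg_j$ with $k_j\ne0$. If $\hat\xi\equiv\xi$, the normal equation for $\hat v$ gives
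\[
 \sum_j\frac{k_ju_j-v-i\omega p_j'}{\alpha+\beta|k_j|^2|u_j|^2}=0
\]
along the motion, and hence for all twists. At $\omega=1$ the denominators are irreducible, pairwise non-proportional quadratics in $(c,\bar c)$. The numerators have degree at most one, so each vanishes identically. Thus $k_j=1$ and $p_j'=p_j$.
\end{proof}

The second remedy uses the residual as a measurement, as is done with parity relations for redundant sensors~\cite{Lou,Ray}. Each wheel then poses a planar hand-eye problem with unknown scale. The linear solution below adapts the approach of~\cite{Censi,Kallasi,Zuniga} to that problem.

\begin{theorem}[Full residual]
\label{thm:residual}
The following are equivalent.
\begin{enumerate}
\item The motion has two distinct ICRs, at least one of them finite; that is, two of its twists satisfy $v_1\omega_2\ne v_2\omega_1$.
\item The full-residual model has $\K=0$.
\item The readings $m_j(t)$ and the synchronized trajectory $X(t)$ determine all $4n$ intrinsics uniquely.
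\end{enumerate}
A fixed-row model with fewer than $2n-3$ additional rows has $\K\ne0$ under every motion.
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:jac}, a fixed-row model has $L_tx=0$ exactly when $e\perp U$, where $U$ is spanned by $\operatorname{range}G$ and the vectors $w$. With fewer than $2n-3$ additional rows we have $\mu<2n$, and every codimension in Lemma~\ref{lem:rank} is below $4n$. For the full residual, $\mu=\nu=2n$, and the codimensions are $0,2n,2n,4n,4n$. Condition 1) describes types (d) and (e). So 1) and 2) are equivalent.

Assume 1). Let $\theta$ and $o\in\C$ be the heading and origin of $X$. By~\eqref{eq:roll}, the point $o+e^{i\theta}p_j$ has velocity $e^{i\theta}g_jm_j$. Integration over $[a,b]$ gives $g_jy_j-\chi p_j=\Delta$, where
\begin{gather*}
 y_j=\int_a^be^{i(\theta(t)-\theta(a))}m_j(t)\,dt,\\
 \chi=e^{i(\theta(b)-\theta(a))}-1,\qquad
 \Delta=e^{-i\theta(a)}\big(o(b)-o(a)\big).
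\end{gather*}
As the interval shrinks, $(\Delta,\chi)/(b-a)\to(v,i\omega)$. So there are two intervals with $\Delta_1\chi_2\ne\Delta_2\chi_1$. For these, $y_{j,1}\chi_2-y_{j,2}\chi_1=(\Delta_1\chi_2-\Delta_2\chi_1)/g_j\ne0$, and the two linear equations have the unique solution
\begin{equation}
 g_j=\frac{\Delta_1\chi_2-\Delta_2\chi_1}{y_{j,1}\chi_2-y_{j,2}\chi_1},\quad
 p_j=\frac{\Delta_1y_{j,2}-\Delta_2y_{j,1}}{y_{j,1}\chi_2-y_{j,2}\chi_1}.
 \label{eq:closed}
\end{equation}
This proves 3).

If 1) fails, all twists lie on one complex line in $\C^2$. So $av+b\omega\equiv0$ for some complex $(a,b)\ne0$. For any small $\vartheta_j\in\C$, put
\[
 g_j'=(1+a\vartheta_j)g_j,\qquad p_j'=p_j+\vartheta_j(ap_j+ib).
\]
Then $g_j'm_j=u_j+\vartheta_j\omega(iap_j-b)=v+i\omega p_j'$ at all times. This $2n$-dimensional family fits the same data, so 3) fails.
\end{proof}

Suppose that the hypotheses of Lemma~\ref{lem:reduce} hold and the motion starts from rest. Either remedy, with its stated excitation, then gives $\dim\ker\mathbf M=d_{VI}+6$. Only the visual-inertial directions, the gauge and the three out-of-plane extrinsics remain.

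\section{WORKED EXAMPLE}

The robot of~\cite{Caran} has nominal wheel radius $25.6$~mm, and its wheels form a square of side $225$~mm. Take these values as the truth, put the origin at the center, and number the wheels cyclically. Then $\mathcal A=\mathcal C$ is spanned by $(1,-1,1,-1)$.

\emph{Wrong radii and offsets.} For any complex $z\ne\pm1$, the choice $k_j=1+(-1)^jz$, $p'=p$ satisfies~\eqref{eq:fibre}. With $z=0.1$, the radii
\[
 (23.04,\ 28.16,\ 23.04,\ 28.16)\ \text{mm}
\]
give exactly the true unweighted odometry for every slip-free motion. With $z=i\tan\phi$, so do alternating offset errors $\pm\phi$ combined with radii $25.6/\cos\phi$~mm.

\emph{Wrong geometry.} Take $k=\one$ and $p_j'=1.2\,x_{w_j}+0.6\,i\,y_{w_j}$. The last equation of~\eqref{eq:fibre} becomes $1.2+0.6=1.2^2+0.6^2$, and the others hold by symmetry. A model of a $270\times135$~mm rectangle thus computes the exact twist from the encoders of the square robot.

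\emph{Inverse-variance weights.} The noise model of~\cite{Caran} has drive, steering and lateral standard deviations $\sigma_d$, $\sigma_\delta$ and $\sigma_{\rm lat}$. To first order, and with the nominal radius $r$, it suggests $\ell=1/(r^2\sigma_d^2)$ and $\lambda=1/(\sigma_{\rm lat}^2+\sigma_\delta^2s)$. By Theorem~\ref{thm:weights}, these weights leave exactly one direction under rich motion, namely the alternating radius error. It remains because the corners of a rectangle lie on a circle.

\section{CONCLUSION AND FUTURE WORK}

For slip-free and noise-free motion, the unweighted least-squares twist of a 4WIS4WID robot has nine unobservable intrinsic directions beyond the known gauge. At most four combinations of the thirteen gauge-fixed intrinsics are observable from it. Constant weights can reduce this loss but cannot remove it. Speed-dependent weights remove it with six generic twists. The full residual removes it with two distinct ICRs, at least one of them finite, and no method based on the encoders and the trajectory can succeed with less excitation.

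These results concern rank and uniqueness, and we report no experiments. The accuracy of the two remedies under noise and slip remains to be studied. In particular, the sensitivity of the speed-weighted twist along $\K_0$ tends to zero with $\beta/\alpha$, so the choice of this ratio will matter in practice.

\end{document}
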